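# Non-Autonomy is Necessary and Sufficient for Universality under a Fixed Non-Reversing Schedule (d = 3 or d ≥ 5)

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based generative models usually receive time through an embedding chosen before training. We study the model $\dot x=\sum_{i=1}^k a_i(t)V_i(x)$, in which the schedule $a$ is fixed and only the autonomous ReLU fields $V_i$ are trained. We assume that $a$ is integrable and non-reversing: near each time, read periodically, it takes values in an open half-space.

For $d=3$ and $d\ge5$ we determine exactly which such schedules are universal for the homeomorphisms supported on $[0,1]^d$. If the direction of $a$ is constant, the model class is nowhere dense. In every other case it is dense. In particular, $V_0(x)+\alpha(t)V_1(x)$ is universal for every non-constant integrable $\alpha$. In the same dimensions, one frozen Brownian path is almost surely a universal driver for smooth fields, and every non-trivial word map on the homeomorphism group has dense image.

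The plane behaves differently. There, $n$-fold iterates are not dense for any $n\ge2$, and a weight-sharing pattern of autonomous blocks is universal if and only if it is not a repetition. All guarantees are uniform and qualitative.

**Keywords:** Incremental Generation; Time Embeddings; Weight Sharing; Neural ODEs; Universal Approximation; Homeomorphism Groups; Word Maps.

**MSC (2020):** 41A30, 58D05, 37C10, 37E30, 68T07.

## 1 Introduction

An invertible generative model turns noise $Z$ into a sample $\varphi(Z)$. Rouhvarzi and Kratsios (2025) study such models sample-wise, by approximating $\varphi$ uniformly in the group $\mathcal H_d$ of homeomorphisms supported on $[0,1]^d$. They show that one autonomous neural ODE is not universal. They also show that, for $d\ge5$, compositions of $K_d$ independently trained ones are universal, where $K_d$ is an unspecified constant. Some dependence on time is therefore needed, and one particular kind is enough. It remains to say which feature of the time dependence is responsible.

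**Fixed Schedules.** Both of their models have the form
$$\dot x_t=\sum_{i=1}^k a_i(t)\,V_i(x_t),\qquad 0\le t\le1, \tag{1}$$
where the *schedule* $a:[0,1]\to\mathbb R^k$ is part of the architecture. A constant schedule gives the autonomous model. A schedule that visits each coordinate vector once gives incremental generation. Other schedules give blocks with shared weights, looped blocks, experts gated by time, and polynomial or sinusoidal time embeddings.

The universality results we know of do not classify these models. Control-theoretic results fix the fields and choose $a$ according to the target (Agrachev and Caponigro, 2009; Cuchiero et al., 2020; Cai and Tai, 2026). Semi-autonomous neural ODEs train their time profiles, whose number grows with the accuracy (Li et al., 2024). Bounds on the number of autonomous factors come from displacement arguments (Burago et al., 2008), which give three factors for Hamiltonian diffeomorphisms of $\mathbb R^{2n}$ (Brandenbursky and Kędra, 2016). Those arguments need abrupt switches between fields.

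> **Question 1.** *For which fixed schedules is the model (1) universal?*

### 1.1 Main Construction

Our main result (Theorem 3) answers Question 1 for all integrable non-reversing schedules, when $d=3$ or $d\ge5$. The model is universal unless the direction of $a$ is constant, in which case (1) is an autonomous equation run at variable speed. The change of direction may be arbitrarily small, brief or irregular, and it may be periodic. For $d=4$ the same criterion holds for smooth targets.

The criterion fails in the plane. We prove that $n$-fold iterates are not dense in $\mathcal H_2$, which rules out every schedule of period $1/n$, $n\ge2$ (Theorem 2). For weight-sharing patterns of autonomous blocks this is the only planar obstruction (Theorem 4).

### 1.2 Secondary Contributions

If the fields need not be supported in the cube and accuracy is required only on compact sets, then the criterion holds for smooth targets in every dimension $d\ge2$ (Theorem 5). Section 4 gives applications to word maps and to frozen noise, for $d=3$ and $d\ge5$.

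## 2 Preliminaries

### 2.1 Background

#### 2.1.1 Homeomorphisms and Smoothing

Let $\mathcal H_d$ be the group of homeomorphisms of $\mathbb R^d$ that are the identity outside $[0,1]^d$, with the uniform distance. Let $\mathcal D_d$ be the subgroup of smooth diffeomorphisms with compact support in $(0,1)^d$. We use the classical fact that
$$\overline{\mathcal D_d}=\mathcal H_d\qquad\text{for } d\ne4. \tag{2}$$
See Munkres (1960) for $d\le3$. For $d\ge5$, see Müller (2014, Lemma 2), whose isotopy hypothesis holds by Alexander's trick.

#### 2.1.2 Schedules

A **schedule** is a function $a\in L^1([0,1];\mathbb R^k)$, extended 1-periodically to $\mathbb R$.

- It is **non-reversing** if every $t\in\mathbb R$ has a neighbourhood on which $\langle u,a\rangle>0$ almost everywhere, for some $u\in\mathbb R^k$ depending on $t$.
- It is **straight** on an interval if $a/|a|$ is almost everywhere constant there. Without qualification, the interval is $[0,1]$.

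Some restriction on reversal is needed. A schedule that retraces its own path produces only the identity, as does any tree-like path in the sense of Hambly and Lyons (2010).

**Example 1.** The following schedules are non-reversing:

1. every integrable schedule with a bias coordinate $a_1\equiv1$;
2. every continuous, nowhere vanishing schedule on $[0,1]$ such that $a(1)$ is not a negative multiple of $a(0)$;
3. every **pattern**, meaning a piecewise constant schedule with finitely many pieces and values among the coordinate vectors $e_1,\dots,e_k$.

A pattern runs $k$ autonomous blocks in a prescribed order for prescribed durations, and may reuse them.

### 2.2 Notation

- A *system* is a tuple $V=(V_1,\dots,V_k)$ of vector fields. The time-one map of (1) is $\mathrm{Flow}_a(V)$. The time-one map of a single field $Z$ is $\exp Z$.
- $\mathrm{NODE}_a$ is the set of maps $\mathrm{Flow}_a(V)$ in which each $V_i$ is a ReLU multilayer perceptron with compact support in $(0,1)^d$.
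- For an $\mathbb R^k$-valued function $m$ and a field $Z$, the system $(m_1Z,\dots,m_kZ)$ is written $mZ$.
- For open $O\subseteq\mathbb R^d$, $\mathrm{Diff}_0(O)$ consists of the time-one maps of smooth isotopies from the identity with compact support in $O$.
- Limits of maps of $\mathbb R^d$ are locally uniform. In this topology $\mathrm{Homeo}(\mathbb R^d)$ is a topological group, and convergence in it implies uniform convergence on $S^d=\mathbb R^d\cup\{\infty\}$ (Arens, 1946).
- $\chi:\mathbb R\to[0,1]$ is a fixed smooth function that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$.

## 3 Main Results

### 3.1 Negative Results: Straight Schedules and Planar Repetition

The first obstruction is known. It is essentially that of Rouhvarzi and Kratsios (2025) and Bonomo and Varandas (2020).

**Proposition 1 (Straight Schedules are Not Universal).** *Let $d\ge2$. If $a$ is straight, then $\mathrm{NODE}_a$ is nowhere dense in $\mathcal H_d$.*

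The second obstruction applies to looped blocks of any architecture.

**Theorem 2 (Repetition is Not Universal in the Plane).** *For every $n\ge2$, the set $\{f^n:f\in\mathcal H_2\}$ is not dense in $\mathcal H_2$. In particular, $\mathrm{NODE}_a$ is not dense in $\mathcal H_2$ if $a$ has period $1/n$.*

### 3.2 Positive Results: A Change of Direction is Sufficient

**Theorem 3 (Universality of Fixed Schedules).** *Let $d\ge3$, and let $a$ be a non-reversing schedule that is not straight. Then $\overline{\mathrm{NODE}_a}=\overline{\mathcal D_d}$.*

*Consequently, for $d=3$ or $d\ge5$ and any non-reversing schedule $a$,*
$$\mathrm{NODE}_a\text{ is dense in }\mathcal H_d\iff a\text{ is not straight}.$$

The proof has three parts.

1. We make a thin cloud of points travel once around a loop. Position on the loop then acts as a clock, so autonomous fields can act on the cloud at chosen times.
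2. We use the change of direction of $a$ to perform an arbitrary deformation of the magnified cloud.
3. We join the cloud to a region where the fields vanish, along a thin tube with no recurrence. A conjugation makes the motion in this tube small, enlarges the cloud, and confines all uncontrolled motion to a tiny ball.

The loop lies in a hyperplane transverse to the tube. This is where $d\ge3$ is used.

**Theorem 4 (Universal Patterns in the Plane).** *Let $a$ be a pattern. Then $\mathrm{NODE}_a$ is dense in $\mathcal H_2$ if and only if $a$ does not have period $1/n$ for any $n\ge2$.*

For example, with equal durations the pattern $1,2,1,2$ is universal for $d=3$ and not for $d=2$. The pattern $1,2,1,1,2$ is universal in both dimensions.

**Theorem 5 (Universality on Compact Sets).** *Let $d\ge2$, and let $a$ be non-reversing. The following are equivalent:*

1. *$a$ is not straight;*
2. *every orientation-preserving smooth diffeomorphism of $\mathbb R^d$ is a locally uniform limit of maps $\mathrm{Flow}_a(V)$, where the $V_i$ are ReLU networks with arbitrary compact supports.*

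## 4 Implications: Time Features, Words and Frozen Noise

### 4.1 One Time Feature

**Corollary 6.** *Let $d=3$ or $d\ge5$, and let $\alpha\in L^1([0,1])$ not be almost everywhere constant. The time-one maps of $\dot x=V_0(x)+\alpha(t)V_1(x)$, with ReLU fields compactly supported in $(0,1)^d$, are dense in $\mathcal H_d$.*

This is Theorem 3 for $a=(1,\alpha)$. It applies in particular to velocities that are affine in time.

### 4.2 Word Maps

Non-trivial word maps have Zariski dense image in semisimple algebraic groups (Borel, 1983). They have metrically almost dense image in large symmetric groups (Schneider and Thom, 2018). Theorem 3 gives an analogue for $\mathcal H_d$.

**Corollary 7 (Word Maps have Dense Image).** *Let $d=3$ or $d\ge5$, and let $\omega$ be a non-trivial element of the free group on $k$ letters. Then $\{\omega(f_1,\dots,f_k):f_i\in\mathcal H_d\}$ is dense in $\mathcal H_d$. In particular, $n$-fold iterates are dense for every $n\ge1$.*

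By Theorem 2, this is false for $d=2$.

### 4.3 Frozen Noise

For a continuous path $X:[0,1]\to\mathbb R$, consider
$$dx_t=V_0(x_t)\,dt+V_1(x_t)\circ dX_t. \tag{3}$$
Let the fields be compactly supported, with $V_0$ Lipschitz and $V_1$ smooth. The solution map then extends continuously, in the uniform norm, from smooth paths to continuous paths. For Brownian motion it gives the Stratonovich solution (Doss, 1977; Sussmann, 1978).

**Corollary 8 (One Noise Path is Enough).** *Let $d=3$ or $d\ge5$, and let $X$ be continuous and not affine. The time-one maps of (3), with smooth fields compactly supported in $(0,1)^d$, are dense in $\mathcal H_d$. In particular, this holds for almost every Brownian path.*

## 5 Conclusion

Among non-reversing schedules in dimensions $d=3$ and $d\ge5$, autonomy is the only obstruction to universality. Independent blocks, abrupt switches and trained time profiles are all unnecessary. In the plane, repetition is a second obstruction.

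We give no approximation rates. We also leave open the general reversing case, and the classification in $\mathcal H_2$ beyond patterns.

## Appendix A. Proofs of the Negative Results

**Proof of Proposition 1.** We use the two-ball argument of Liu et al. (2026, Theorem 2.7). Let $\mathcal O$ be the set of $h\in\mathcal H_d$ for which there are disjoint closed balls $B_1,B_2$ with
$$h(B_1)\subset\operatorname{int}B_2,\qquad h(B_2)\subset\operatorname{int}B_1.$$
This set is open. It is also dense. Indeed, a conjugation by a homothety close to the identity moves the support of any $h$ into the open cube. One can then insert such an exchange in a tiny ball outside the support.

If $a$ is straight, every element of $\mathrm{NODE}_a$ has the form $\exp Z$. Suppose that $h=\exp Z\in\mathcal O$. By Brouwer's theorem, $h^2$ fixes a point of $B_1$. The flow line through that point consists of fixed points of $h^2$ and reaches $B_2$, so it meets $\partial B_1$. This contradicts $h^2(B_1)\subset\operatorname{int}B_1$. ∎

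For Theorem 2, write $Q=[0,1]^2$. We use three standard facts about orientation-preserving mapping classes of punctured surfaces.

- **(F1)** Let $X\subset\operatorname{int}Q$ be finite and $q\in\partial Q$. The set $\pi_1(Q\setminus X,q)$ has a linear order preserved by every $f\in\mathcal H_2$ with $f(X)=X$. It is the order of the lifts of $q$ along the boundary of the compactified universal cover (Short and Wiest, 2000).
- **(F2)** A mapping class has a canonical reduction system of curves, which every commuting class preserves. An invariant subsurface on which the class is pseudo-Anosov is a complementary component of this system (Birman et al., 1983).
- **(F3)** A class that commutes with the class of a pseudo-Anosov map has a representative preserving its invariant foliations. This follows from the uniqueness theorem in Fathi et al. (1979, Exposé 12).

**Proof of Theorem 2.**

*Step 1: a class with no root.* The matrix $A=\begin{pmatrix}5&2\\2&1\end{pmatrix}$ induces a pseudo-Anosov map $\phi$ of the sphere $S=(\mathbb R^2/\mathbb Z^2)/\pm1$. Its singularities are the four branch points, which are fixed because $A\equiv I$ modulo $2$. Let $p_0,\dots,p_m$ be all its fixed points, with $p_0$ the image of the origin.

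We claim that the class of $\phi$ on $S\setminus\{p_0,\dots,p_m\}$ has no $n$-th root. By (F3), a root would permute the four singularities. Filling in the other punctures would give a root on the four-punctured sphere. The mapping class group of that surface maps to $\mathrm{PSL}_2(\mathbb Z)$, with $\phi\mapsto\pm A$ (Farb and Margalit, 2012, Proposition 2.7). But $A$ has trace $6$, whereas a hyperbolic proper power has trace at least $7$ in absolute value.

Near $p_0$, replace each eigen-coordinate $x$ by $\operatorname{sgn}(x)/\bigl|\log|x|\bigr|$. In the new coordinates $\phi$ is tangent to the identity at the origin. It therefore extends by the identity when $p_0$ is replaced by its circle of directions. We obtain $h_0\in\mathcal H_2$ whose restriction to $\operatorname{int}Q$ is $\phi$ on $S\setminus\{p_0\}$.

*Step 2: an open set.* Choose distinct points $q_1,\dots,q_{nm+1}$ on an open side of $Q$. At each $q_i$, choose loops that freely generate $\pi_1(Q\setminus\{p_1,\dots,p_m\},q_i)$. Let them leave and return along one segment $\sigma_i$ perpendicular to $\partial Q$, and otherwise stay in $\operatorname{int}Q$.

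For each of these loops $\beta$, fix a based homotopy from $h_0\circ\beta$ to a word in the loops. Choose it to avoid the points $p_j$ and to meet $\partial Q$ only at $q_i$. Let $K_i$ be the compact union of the loops and homotopies at $q_i$.

Choose a thin closed collar $N$ of $\partial Q$, small disjoint closed discs $\Delta_j\subset Q\setminus N$ centred at $p_j$, and $\delta>0$, so that:

- the loops at $q_i$ meet $N$ only in $\sigma_i$;
- the $\delta$-neighbourhoods $K_i^\delta$ miss the discs, and the sets $K_i^\delta\cap N$ are pairwise disjoint;
- if $h\in\mathcal H_2$ is $\delta$-close to $h_0$, its fixed points in $Q$ lie in $N\cup\bigcup_j\operatorname{int}\Delta_j$.

An arbitrarily small perturbation of $h_0$ maps a tiny disc around each $p_j$ into its own interior. Hence there is a non-empty open set $\mathcal U$ of maps that are $\delta$-close to $h_0$ and have a fixed point in every $\Delta_j$.

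*Step 3: a root cannot use the collar.* Suppose that $h=f^n\in\mathcal U$ with $f\in\mathcal H_2$. Choose a fixed point of $h$ in each $\Delta_j$, and let $X$ be the union of their $f$-orbits. Then $X\subset\operatorname{Fix}(h)\cap\operatorname{int}Q$ and $|X|\le nm$. Thus some $K_i^\delta$ misses $X$.

Sending each loop at $q_i$ to itself defines a homomorphism
$$\iota:\pi_1(Q\setminus\{p_1,\dots,p_m\},q_i)\to\pi_1(Q\setminus X,q_i).$$
The chosen homotopies avoid $X$. So do the straight-line homotopies from $h\circ\beta$ to $h_0\circ\beta$. Therefore
$$h_*\circ\iota=\iota\circ(h_0)_*. \tag{4}$$

Let $c$ be the image under $\iota$ of the class of $\partial Q$. It is represented by following $\sigma_i$ across $N$, going once around the inner boundary of $N$, and returning. By (4), $f_*^n(c)=c$. An order-preserving bijection fixes all its periodic points, so (F1) gives $f_*(c)=c$.

Hence $f$ preserves the set of points of $X$ around which $c$ winds. That set is $X\setminus N$, and it meets every $f$-orbit in $X$. We conclude that $X\cap N=\emptyset$.

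*Step 4: contradiction.* Regard $\partial Q$ as the puncture $p_0$, and put $\Sigma=\operatorname{int}Q\setminus\bigcup_j\Delta_j$. Each $\Delta_j$ contains a point of $X$. So $\iota$ is injective, and its image is the fundamental group of $\Sigma$.

By (4), $h$ preserves the homotopy class of each $\partial\Delta_j$. Its class on $\operatorname{int}Q\setminus X$ therefore preserves $\Sigma$. Regard the ends of $\Sigma$ as punctures. The induced class has the same action on the fundamental group as $\phi$, so it is the class of $\phi$.

By (F2), $\Sigma$ is the complementary component of the canonical reduction system that is adjacent to $p_0$. The class of $f$ commutes with that of $h$ and fixes $p_0$, so it preserves $\Sigma$. Its restriction is an $n$-th root of the class of $\phi$, contrary to Step 1.

Finally, if $a$ has period $1/n$, then $\mathrm{Flow}_a(V)$ is the $n$-th iterate of the time-$1/n$ map. ∎

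## Appendix B. Proofs of the Positive Results

### B.1 Reductions and the Clock

**Lemma 9 (Reductions).** *The set $\overline{\mathrm{NODE}_a}$ is unchanged if ReLU fields are replaced by Lipschitz fields, or by smooth fields, compactly supported in $(0,1)^d$. It is also unchanged if $a$ is replaced by $a(\cdot+t_0)$.*

**Proof.** Grönwall's inequality gives
$$\|\mathrm{Flow}_a(V)-\mathrm{Flow}_a(\tilde V)\|_\infty\le\|a\|_1\,\|V-\tilde V\|_\infty\,e^{\|a\|_1\operatorname{Lip}V}.$$
A compactly supported Lipschitz field is a uniform limit of its mollifications, and also of its piecewise affine interpolants. The latter are ReLU networks (Arora et al., 2018, Theorem 2.1).

Let $\Phi$ be the time-$t_0$ map of a smooth system $V$. The shifted schedule has time-one map $\Phi\circ\mathrm{Flow}_a(V)\circ\Phi^{-1}=\mathrm{Flow}_a(\Phi_*V)$. This gives one inclusion, and shifting back gives the other. ∎

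In particular, $\overline{\mathrm{NODE}_a}\subseteq\overline{\mathcal D_d}$. The same reductions apply to fields with arbitrary compact supports.

**Lemma 10 (Clock).** *Let $a$ be non-reversing and not straight. After a shift, and a change of time that preserves $\mathrm{Flow}_a$, there are $\tau\in(0,1)$, $u\in\mathbb R^k$ and a smooth 1-periodic $\ell:\mathbb R\to\mathbb R^k$ such that:*

1. *$\langle\ell(t),a(t)\rangle=1$ almost everywhere;*
2. *$\ell=u$ on a neighbourhood of $[0,\tau]$;*
3. *$a$ is not straight on $(0,\tau)$.*

**Proof.** By connectedness, some time $t_*$ has no neighbourhood on which $a$ is straight. Shift the origin to a time just before $t_*$. By compactness, we can then choose times $0=t_0<\dots<t_{n+1}=1$, a number $\delta>0$, and vectors $u_0,\dots,u_n$, such that $u_n=u_0$, $0<t_*<t_1/2$, $t_j+\delta<t_{j+1}$, and
$$\langle u_j,a\rangle>0\quad\text{a.e. on }[t_j,t_{j+1}+\delta].$$

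We construct $\ell$ together with the solution of $\dot\theta=\langle\ell(\theta),a(t)\rangle$, $\theta(0)=0$. Put $\ell=u_0$ up to $\theta(t_1)$. For $j=1,\dots,n$, let $\ell$ pass smoothly from $u_{j-1}$ to $u_j$ through convex combinations. This transition starts at $\theta(t_j)$ and takes place over a length less than
$$\int_{t_j}^{t_j+\delta}\min\{\langle u_{j-1},a\rangle,\langle u_j,a\rangle\}\,dt>0.$$
It is therefore complete before time $t_j+\delta$. Keep $\ell=u_j$ up to $\theta(t_{j+1})$.

Then $\dot\theta>0$ almost everywhere, and $\ell$ extends smoothly with period $\theta(1)$. Rescale so that $\theta(1)=1$. The map $t\mapsto\theta(t)$ has an absolutely continuous inverse. Use it as the new time, so that the new schedule is $a/\dot\theta$, and take $\tau=\theta(t_1/2)$. ∎

With this normalization, the solution of the clock equation
$$\dot\theta=\langle\ell(\theta),a(t)\rangle \tag{5}$$
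starting at an integer $j$ is $j+t$. The time-one map $g$ of (5) is thus an increasing smooth diffeomorphism with $g(j)=j+1$. It follows that $g(\theta)>\theta$ for all $\theta$.

### B.2 Deforming a Thin Cloud

Assume the conclusions of Lemma 10, and let $d\ge2$. Use coordinates $x=(\theta,\eta)\in\mathbb R\times\mathbb R^{d-1}$, and fix an open set $\Omega\subseteq\mathbb R^{d-1}$. For a smooth compactly supported system $U$, consider
$$\dot x=\partial_\theta+\sum_i a_i(t)U_i(x),\qquad0\le t\le\tau.$$
Let $\Pi(U)$ be its time-$\tau$ map, followed by $\theta\mapsto\theta-\tau$. Put $S_\varepsilon(\xi,\eta)=(\varepsilon\xi,\eta)$.

Call a homeomorphism $P$ **programmable** if there are smooth systems $U^\varepsilon$, all supported in one compact subset of $(0,\tau)\times\Omega$, such that
$$S_\varepsilon^{-1}\circ\Pi(U^\varepsilon)\circ S_\varepsilon\to P\qquad(\varepsilon\to0).$$
Thus $P$ describes the limiting motion in the magnified coordinate $\xi=(\theta-t)/\varepsilon$.

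**Lemma 11 (Programming).** *Every $P\in\mathrm{Diff}_0(\mathbb R\times\Omega)$ is a limit of programmable maps.*

**Proof.** Let $T\subset(0,\tau)$ be the set of times with no neighbourhood on which $a$ is straight. It is non-empty. Recall that $\langle u,a\rangle=1$ on $(0,\tau)$.

*Case 1: $T$ is finite.* Take $t_*\in T$. For some $\delta>0$, the schedule equals a constant $v_-$ on $(t_*-\delta,t_*)$ and a different constant $v_+$ on $(t_*,t_*+\delta)$. These vectors are independent, because $\langle u,v_\pm\rangle=1$. Choose $\nu$ with $\langle\nu,v_-\rangle=1$ and $\langle\nu,v_+\rangle=0$.

Let $P_\varepsilon$ be the conjugate of $P$ by $(\xi,\eta)\mapsto(t_*+\varepsilon\xi,\eta)$, and put
$$U^\varepsilon=\nu\,\bigl((P_\varepsilon)_*\partial_\theta-\partial_\theta\bigr).$$
Let $\xi$ be bounded and $\varepsilon$ small. The trajectory from $(\varepsilon\xi,\eta)$ follows $(P_\varepsilon)_*\partial_\theta$ until time $t_*$, when it reaches $P_\varepsilon(t_*+\varepsilon\xi,\eta)$. Afterwards it follows $\partial_\theta$. Hence $P$ is programmable.

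*Case 2: $T$ is infinite.* Let $I\subset(0,\tau)$ be an open interval that meets $T$. Choose $p\in C_c^\infty(I)$ with integral one. There is also $m\in C_c^\infty(I;\mathbb R^k)$ with
$$\int\langle m,a\rangle\,dt=0,\qquad\int\langle m',a\rangle\,dt=1. \tag{6}$$
Otherwise the second functional of $m$ would be a multiple $\kappa$ of the first. This would give $a'=-\kappa a$ in distributions, so $a=e^{-\kappa t}v$ would be straight on $I$.

Let $\varphi(\eta)$ be a function and $Z(\eta)$ a field on $\Omega$, both smooth and compactly supported. The following *elementary maps* are programmable by systems supported over $I$.

| System $U^\varepsilon$ | Motion | Limit map |
|---|---|---|
| $\varepsilon p(\theta)\varphi(\eta)\,u\,\partial_\theta$ | $\dot\xi=p(t+\varepsilon\xi)\varphi(\eta)$ | $(\xi+\varphi(\eta),\eta)$ |
| $p(\theta)\,u\,Z$ | $\dot\eta=p(t+\varepsilon\xi)Z(\eta)$ | $(\xi,\exp(Z)\eta)$ |
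| $\varepsilon^{-1}m(\theta)Z$ | $\dot\eta=\varepsilon^{-1}\langle m(t+\varepsilon\xi),a(t)\rangle Z(\eta)$ | $(\xi,\exp(\xi Z)\eta)$ |

In each row the other coordinate is constant. In the last row, (6) shows that the total time spent flowing along $Z$ is $\xi+O(\varepsilon\xi^2)$.

Since $T$ is infinite, there are arbitrarily many disjoint intervals $I_1<\dots<I_N$ meeting it. Place one elementary system over each, and add them. The coordinate $\xi$ stays bounded. So for small $\varepsilon, a trajectory meets the $j$-th support only at times in $I_j$. Hence every composition of elementary maps is programmable. These compositions form a group, and we let $\Gamma$ be its closure.

Call a smooth field *vertical* if it has no $\partial_\xi$ component and is supported in $\mathbb R\times K$ for some compact $K\subset\Omega$. The vertical fields whose flows lie in $\Gamma$ form a Lie algebra, by the product and commutator formulas for flows. This algebra contains every $Z$ and every $\xi Z$.

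Every $Z$ is a finite sum of brackets. Indeed, if $\psi\in C_c^\infty(\Omega)$ equals $1$ near the support of $f$, then
$$2f\partial_j=[\psi\partial_j,\eta_jf\partial_j]-[\psi\eta_j\partial_j,f\partial_j].$$
Since $[\xi^nZ_1,\xi Z_2]=\xi^{n+1}[Z_1,Z_2]$, the algebra contains all the fields $\xi^nZ$. By polynomial approximation in $\xi$ and Grönwall's inequality, it contains every compactly supported vertical field.

Now let $Y$ be any smooth field with compact support in $\mathbb R\times\Omega$, and let $f$ be its $\partial_\xi$ component. Choose $\varphi$ equal to $\eta_1$ near the projection of the support. The map $L(\xi,\eta)=(\xi+\varphi(\eta),\eta)$ lies in $\Gamma$, and
$$L_*\bigl((f\circ L)\,\partial_{\eta_1}\bigr)=f\,(\partial_\xi+\partial_{\eta_1}).$$
So $Y$ is the sum of a vertical field and the image under $L_*$ of another. The product formula gives $\exp Y\in\Gamma$.

Finally, freeze the generator of an isotopy on short time intervals. This approximates its time-one map by compositions of maps $\exp Y$. Hence $\mathrm{Diff}_0(\mathbb R\times\Omega)\subset\Gamma$. ∎

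**Proof of Theorem 5.** Suppose that $a$ is not straight. Identify $(\mathbb R/\mathbb Z)\times\mathbb R^{d-1}$ with an open subset of $\mathbb R^d$, and take $\Omega=\mathbb R^{d-1}$. For a programmable $P$, use the system $\ell(\theta)\partial_\theta+U^\varepsilon$.

Consider a trajectory starting at $\theta=O(\varepsilon)$. After time $\tau$ it has $\theta=t+O(\varepsilon)$, so it does not meet the support of $U^\varepsilon$ again. In the coordinates $(\xi,\eta)$, the time-one map therefore tends to $J\circ P$, where $J(\xi,\eta)=(g'(0)\xi,\eta)$.

On a closed ball, this coordinate chart extends to a diffeomorphism of $\mathbb R^d$, by the disc theorem. Cut off the system away from the trajectories issued from that ball, and conjugate by this diffeomorphism. With Lemmas 9 and 11, this approximates $J\circ P$ for every $P\in\mathrm{Diff}_0(\mathbb R^d)$. Every orientation-preserving diffeomorphism agrees with such a map on any given compact set.

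Conversely, if $a$ is straight, the proof of Proposition 1 shows that a diffeomorphism exchanging and contracting two balls cannot be approximated. ∎

### B.3 Reaching the Boundary of the Cube

In this subsection $d\ge2$ and $a$ is any schedule. Write points as $(y,z)\in\mathbb R^{d-1}\times\mathbb R$.

Let $\mathcal A\subset\mathrm{Homeo}(\mathbb R^d)$ be the closure of the set of maps $\mathrm{Flow}_a(V)$, where $V$ is Lipschitz, compactly supported, and zero on $\{z\le0\}$. By cutting off, we may also use locally Lipschitz systems that vanish on $\{z\le0\}$ and have global solutions. The set $\mathcal A$ is invariant under conjugation by smooth diffeomorphisms that preserve $\{z\le0\}$.

The next lemma propagates a conjugacy along orbits, as in Mather (1974). It then removes the remaining discrepancy slowly, over many iterates.

**Lemma 12 (Changing the Transverse Motion).** *Let $0<z_0<z_1<z_2$. Let $W^0,W^1$ be homeomorphisms of $\mathbb R^d$ that agree on $\{z\ge z_1\}$ and have the form*
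$$W^s(y,z)=(F^s_z(y),w(z))\qquad\text{on }\{z\le z_2\},\quad s=0,1.$$
*Assume that:*

1. *$w(z)=z$ for $z\le0$, and $w$ is smooth with $w(z)>z$ on $(0,z_2]$;*
2. *the maps $F^s_z$ extend to a smooth family of diffeomorphisms for $s\in[0,1]$, equal to the identity for $z\le z_0$ and independent of $s$ for $z\ge z_1$.*

*If $W^1\in\mathcal A$, then $W^0\in\mathcal A$.*

**Proof.** Extend $w$ smoothly beyond $z_2$, keeping $w(z)>z$. Put $C^s_z=\mathrm{id}$ for $z\ge z_1$, and define
$$C^s_z=(F^s_z)^{-1}\circ C^s_{w(z)}\circ F^0_z\qquad(0<z\le z_2).$$
The definitions agree on $[z_1,z_2]$. The recursion ends after a locally bounded number of steps, so the family is smooth. Also $C^0_z=\mathrm{id}$.

For $z\le z_0$ we have $C^s_z=C^s_{w(z)}$. Hence each path $s\mapsto C^s_z$ with $0<z\le z_0$ already occurs for some $z$ in the compact interval $[z_0,w(z_0)]$.

Choose a smooth $\sigma:\mathbb R\to[0,1]$ that vanishes near $(-\infty,0]$ and equals $1$ on $[z_0,\infty)$. Put
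$$s_n=\frac1n\sum_{j=0}^{n-1}\sigma\circ w^j,\qquad K_n(y,z)=\bigl(C_z^{s_n(z)}(y),z\bigr).$$
Then $s_n$ vanishes near $(-\infty,0]$, equals $1$ on $[z_0,\infty)$, and satisfies $|s_n\circ w-s_n|\le1/n$. The map $K_n$, extended by the identity on $\{z\le0\}$, is a smooth diffeomorphism.

By the recursion, $K_n^{-1}W^1K_n=W^0$ on $\{z\le0\}$ and on $\{z\ge z_0\}$. For $0<z\le z_0$, this conjugate has base map $w$ and fibre map
$$\bigl(C_z^{s_n(w(z))}\bigr)^{-1}\circ C_z^{s_n(z)}.$$
By the compactness noted above, the fibre map tends to the identity, uniformly in $z$ and locally uniformly in $y$. Thus $K_n^{-1}W^1K_n\to W^0$. ∎

**Lemma 13 (From a Tube to the Cube).** *Let $W_0(y,z)=(R(z)y,w(z))$, where:*

- *$R:\mathbb R\to\mathrm{GL}_{d-1}$ is smooth, and equals $I$ on $(-\infty,z_0]$ for some $z_0>0$;*
- *$w$ is the identity on $(-\infty,0]$, and is a smooth diffeomorphism of $(0,\infty)$ with $w(z)>z$.*

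*Suppose that, for some $b>z_0$, we have $W_0\circ P\in\mathcal A$ for all $P\in\mathrm{Diff}_0(\{z>b\})$. Then $\mathcal D_d\subset\overline{\mathrm{NODE}_a}$.*

**Proof.** *Step 1: enlarging the class of $P$.* Let $P$ be any smooth diffeomorphism equal to the identity on $\{z\le b+1\}$. Conjugate it by upward translations. This gives an isotopy, stationary on $\{z\le b+1\}$, from $P$ to a map that is the identity on a prescribed compact set. Reverse the isotopy and cut off its generator. We find that $P$ agrees on that compact set with an element of $\mathrm{Diff}_0(\{z>b\})$. Hence $W_0\circ P\in\mathcal A$.

*Step 2: removing $R$ and $w$.* Choose a smooth $\rho$ with $\rho(z)=z$ for $z\le b+1$ and $\rho(z)=0$ for $z\ge b+2$. Modify $w$ on $(b+3,\infty)$ to obtain $w_1$, still a diffeomorphism of $(0,\infty)$, that is the identity on some $[b',\infty)$.

Let $h$ be any smooth diffeomorphism with compact support in $\{z>b'\}$, and put
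$$W^s(y,z)=h\bigl(R(s\rho(z))\,y,\;w_1(z)\bigr).$$
The map $W^1$ agrees with $W_0$ on $\{z\le b+1\}$, so it lies in $\mathcal A$ by Step 1. Lemma 12, with $z_1=b+2$ and $z_2=b+3$, gives $h\circ(\mathrm{id}\times w_1)\in\mathcal A$.

Now conjugate by a diffeomorphism of the $z$-axis that sends $b'$ below $1/n$. Choose it to be the identity on $(-\infty,0]$ and on the projection of the support of $h$. The conjugate of $w_1$ is then supported in $[0,1/n]$. Letting $n\to\infty$ gives $h\in\mathcal A$.

*Step 3: moving to the cube.* Let $\varphi\in\mathcal D_d$. Choose disjoint smooth closed balls $B_1,B_2\subset S^d$ whose interiors contain, respectively, the support of $\varphi$ and $S^d\setminus(0,1)^d$. There is a diffeomorphism $\mu$ of $S^d$ that sends $B_1$ into $\{z>b'\}$ and $B_2$ into $\{z<0\}$. To obtain it, shrink each ball and move its centre.

By Step 2, $\mu\varphi\mu^{-1}=\lim_n\mathrm{Flow}_a(V^n)$, where the $V^n$ are compactly supported Lipschitz systems vanishing on $\{z\le0\}$. The convergence is uniform on $S^d$. The systems $\mu^*V^n$ are Lipschitz and vanish on $B_2$, so they have compact support in $(0,1)^d$. Their time-one maps converge uniformly to $\varphi$. Lemma 9 completes the proof. ∎

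### B.4 Proof of Theorem 3

Assume the conclusions of Lemma 10. It suffices to verify the hypothesis of Lemma 13. The last assertion of the theorem then follows from (2) and Proposition 1.

*Step 1: a background system.* Since $d\ge3$, we can identify $(\mathbb R/\mathbb Z)\times\mathbb R^{d-2}$, with coordinates $(\theta,r)$, with an open subset of the $y$-space $\mathbb R^{d-1}$. Arrange that $y=(\theta,r)$ near the origin.

Let $\psi(r)$ be a compactly supported smooth cutoff equal to $1$ near $0$. Let $p\ge0$ be smooth on $\mathbb R/\mathbb Z$, with support in $(\tau,1)$ and integral one. Fix $M>\|\ell\|_\infty\|a\|_1$.

On $\{z>0\}$ put $\zeta=\log z$, and define a system by
$$\begin{aligned}
\dot\theta&=\chi(\zeta)\,\psi(r)\,\langle\ell(\theta),a\rangle,\qquad\dot r=0,\\
\dot\zeta&=\bigl(1-\chi(\zeta-5)\bigr)\langle\ell(\zeta),a\rangle+M\chi(\zeta-3)\,\psi(r)\,p(\theta)\,\langle\ell(\theta),a\rangle.
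\end{aligned} \tag{7}$$
Extend the terms containing $\psi$ by zero to all $y$, and extend the system by zero to $\{z\le0\}$.

For small $z>0$ the system is $z\,\ell(\log z)\,\partial_z$. It is therefore locally Lipschitz on $\mathbb R^d$. It is smooth on $\{z>0\}$, and its solutions are global. Let $W$ be its time-one map.

For each integer $j\le2$, the hyperplane $\{\zeta=j\}$ moves to $\{\zeta=j+t\}$ at time $t\in[0,1]$. This has three consequences.

- Trajectories from $\{\zeta\le2\}$ stay in $\{\zeta\le3\}$, where $\zeta$ solves (5). So on $\{\zeta\le2\}$ we have $W(y,z)=(F_z(y),w(z))$, with $\log w(z)=g(\log z)$.
- Trajectories from $\{\zeta\le-1\}$ stay in $\{\zeta\le0\}$. So $F_z=\mathrm{id}$ for $z\le e^{-1}$.
- Trajectories from $\{\zeta\ge1\}$ stay there. Those that start at $y=0$ have $\theta=t$ and return to $y=0$. So we can extend $w$ by writing $W(0,z)=(0,w(z))$ for $z\ge e$.

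We claim that $w(z)>z$ for all $z>0$. For $\zeta\le2$, this follows from $g(\zeta)>\zeta$. For larger $\zeta$, the trajectory from $y=0$ satisfies
$$\dot\zeta=\bigl(1-\chi(\zeta-5)\bigr)\langle\ell(\zeta),a\rangle+M\chi(\zeta-3)\,p(t).$$
If $2\le\zeta(0)\le4$, the solution of (5) with the same initial value does not exceed $5$. It is therefore a subsolution, and $\zeta(1)\ge g(\zeta(0))>\zeta(0)$. If $\zeta(0)\ge4$, comparison gives $\zeta(t)\ge4$ throughout. Then $\zeta(1)-\zeta(0)\ge M-\|\ell\|_\infty\|a\|_1>0$. This proves the claim.

*Step 2: inserting a program.* Take $\eta=(r,z)$ and $\Omega=\mathbb R^{d-2}\times(e^6,\infty)$. Let $P$ be programmable by $U^\varepsilon$. Let $\tilde U^\varepsilon$ be the push-forward of $U^\varepsilon$ under $r\mapsto\varepsilon r$. With $E_\varepsilon(y,z)=(\varepsilon y,z)$, we have
$$E_\varepsilon^{-1}\circ\Pi(\tilde U^\varepsilon)\circ E_\varepsilon\to P. \tag{8}$$
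Add $\tilde U^\varepsilon$ to (7), and let $W_\varepsilon\in\mathcal A$ be the new time-one map. It agrees with $W$ on $\{z\le e^2\}$.

Fix a compact set $K\subset\mathbb R^d$. We claim that, for small $\varepsilon$,
$$W_\varepsilon=W\circ\Pi(\tilde U^\varepsilon)\qquad\text{on }E_\varepsilon(K). \tag{9}$$
Only initial points with $\zeta\ge2$ need checking. During $[0,\tau]$, their trajectories have $r=O(\varepsilon)$, and $\theta$ lies within $O(\varepsilon)$ of $[0,\tau]$. Along them, therefore, $\psi=1$, $p=0$ and $\ell(\theta)=u$.

During this time the background velocity on $\{\zeta\ge6\}$ is exactly $\partial_\theta$. Points of $\{\zeta\le6\}$ stay there and do not meet the support of $\tilde U^\varepsilon$. After time $\tau$ we have $\theta=t+O(\varepsilon)$, so the support is not met again. This proves (9).

*Step 3: straightening and magnifying the tube.* We have $F_z(0)=0$ for $z\le e^{-1}$ and for $e\le z\le e^2$. Define $W'$ and $W'_\varepsilon$ from $W$ and $W_\varepsilon$ by replacing $F_z$ with $F_z-F_z(0)$ on $\{z\le e^2\}$.

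Apply Lemma 12 to the family $F^s_z=F_z-(1-s)F_z(0)$, with $(z_0,z_1,z_2)=(e^{-1},e,e^2)$. It gives $W'_\varepsilon\in\mathcal A$. Identity (9) also holds for the primed maps.

The map $W'$ sends $(0,z)$ to $(0,w(z))$ for every $z$. It is a smooth diffeomorphism of $\{z>0\}$, and it equals $(y,w(z))$ for $z\le e^{-1}$. Hence
$$E_\varepsilon^{-1}W'E_\varepsilon\to W_0,\qquad W_0(y,z)=(R(z)y,w(z)),$$
where $R(z)$ is the derivative in $y$ of the $y$-component of $W'$ at $(0,z)$. The matrix $R(z)$ is invertible because $W'$ preserves the axis. It equals $I$ for $z\le e^{-1}$.

By (8) and (9), $E_\varepsilon^{-1}W'_\varepsilon E_\varepsilon\to W_0\circ P$. So $W_0\circ P\in\mathcal A$ for every programmable $P$. By Lemma 11, the same holds for every $P\in\mathrm{Diff}_0(\{z>e^6\})$. This is the hypothesis of Lemma 13. ∎

### B.5 Proof of Theorem 4

Necessity is Theorem 2. For sufficiency, suppose that $a$ has least period $1$. Shift time so that its jumps in $[0,1]$ are $0=t_0<\dots<t_G=1$. Put $c(t)=i$ when $a(t)=e_i$.

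For $\lambda>0$, the equation $\dot y=\lambda(c(t)-y)$ has the periodic solution
$$Y(t)=\lambda\int_0^\infty e^{-\lambda s}c(t-s)\,ds.$$
For $0\le j<j'<G$, the difference $Y(t_j)-Y(t_{j'})$ is analytic in $\lambda$. If it vanished identically, uniqueness of Laplace transforms would make $t_{j'}-t_j$ a period of $a$. We can therefore fix $\lambda$ so that $Y(t_0),\dots,Y(t_{G-1})$ are distinct.

On the $(y,z)$-plane, put
$$V_i=\lambda\,\chi(z-1)\,\bigl(i-Y(0)-y\bigr)\,\partial_y+\chi(z)\,\partial_z.$$
The time-one map has the form $W(y,z)=(F_z(y),w(z))$, where $w(z)>z$ for $z>0$ and $w(z)=z+1$ for $z\ge1$. Moreover, $F_z=\mathrm{id}$ for $z\le w^{-1}(1)$, and $F_z(0)=0$ for $z\ge2$.

Let $P\in\mathrm{Diff}_0(\{z>5\})$ and $P_\varepsilon=E_\varepsilon PE_\varepsilon^{-1}$. Let $i$ be the index of the last block. It differs from the index of the first block, because $0$ is a jump. Replace $V_i$ by $(P_\varepsilon)_*V_i$, and call the new time-one map $W_\varepsilon$. This conjugates every block of index $i$ by $P_\varepsilon$. On $\{z\le3\}$ we have $W_\varepsilon=W$.

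Consider an initial point with $y=O(\varepsilon)$ and $z\ge2$. At each time $t_j$ with $0<j<G$, its trajectory has $y=Y(t_j)-Y(0)+O(\varepsilon)$. For small $\varepsilon$ it is then outside the support of $P_\varepsilon$. So all the inserted factors $P_\varepsilon^{\pm1}$ act trivially, except the last. Hence $W_\varepsilon=P_\varepsilon\circ W$ on $E_\varepsilon(K)$, for each compact $K$ and all small $\varepsilon$.

Now repeat Step 3 of Section B.4 with $(z_0,z_1,z_2)=(w^{-1}(1),2,3)$. It gives $P\circ W_0\in\mathcal A$, where $W_0$ has the form required in Lemma 13. As $P$ varies, $W_0^{-1}PW_0$ ranges over $\mathrm{Diff}_0(\{z>4\})$. Lemma 13 and (2) complete the proof. ∎

## Appendix C. Proofs of Corollaries

**Proof of Corollary 7.** Conjugate words have the same image, so we may assume that $\omega$ is cyclically reduced. Replace its $i$-th letter by a product $A_iB_i$ of two new letters. The resulting word is cyclically reduced and involves at least two letters.

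Read this word as a piecewise constant schedule, with equal durations and values $\pm e_j$. No two cyclically consecutive values are opposite, so the schedule is non-reversing. It is not straight. Its time-one maps are values of $\omega$ in which each $f_i$ is a composition of two autonomous flows. Theorem 3 now applies. ∎

**Proof of Corollary 8.** We repeat the proof of Theorem 3 with the distribution $a=(1,\dot X)$, using systems in which $V_0$ is Lipschitz and $V_1$ is smooth. This class is preserved by cutoffs and smooth conjugations. Solutions of (3) are local in the fields and commute with conjugation, since this holds for smooth approximations of $X$.

Choose $\tau<1$ such that $X$ is not affine on $(0,\tau)$. The conclusions of Lemma 10 hold with $\ell\equiv u=(1,0)$, and no shift or change of time is needed. Here "straight on $I$" means that $X$ is affine on $I$. The background system (7) has $V_1=0$.

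The path $X$ enters only at two points of Lemma 11. In Case 1, it is piecewise affine near $t_*$, so the argument is unchanged. In Case 2, it enters through the last row of the table. The proof of (6) is valid for distributions. By smooth approximation of $X$, the motion in that row is the flow of $Z$ for the time
$$\varepsilon^{-1}\int\bigl(m_0(t+\varepsilon\xi)-m_1'(t+\varepsilon\xi)X_t\bigr)\,dt=\xi+O(\varepsilon\xi^2).$$
The rest of the proof is unchanged.

It remains to smooth $V_0$ while keeping $V_1$ fixed. The Doss–Sussmann substitution $x_t=\exp((X_t-X_0)V_1)(\tilde x_t)$ turns (3) into an ordinary differential equation whose right-hand side is Lipschitz in $\tilde x$ and linear in $V_0$. Grönwall's inequality therefore allows us to mollify $V_0$. ∎
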